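\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\G{\mathcal{G}}
\def\cco{\overline{\mathrm{co}}\,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Large Economies without Saturation: A Shapley--Folkman Characterization of the Existence of Walrasian Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
With infinitely many commodities and nonconvex preferences, Walrasian equilibria have been obtained by enriching the measure space of agents. We characterize the classes of consumers for which no enrichment is needed. The commodity space is an ordered separable Banach space whose positive cone has an interior point, and disposal is free. Consumers have weakly continuous utilities on a weakly compact convex set and satisfy the usual survival and nonsatiation conditions. Consider a Borel class of such consumers that is closed under trade. Every economy on every nonatomic space has a Walrasian equilibrium if and only if this is so on the Lebesgue interval, and if and only if a Shapley--Folkman property holds at each price. The property says that every uncountable set of convexified choices contains finite groups that can retrade, within their convexified demand sets, to bundles arbitrarily close on average to true demands. For the same classes, every relaxed equilibrium (with budgets holding in each realization) on a nonatomic space is the mean of a lottery over Walrasian equilibria if and only if no price admits uncountably many linearly independent nonconvexities. Closure under trade is needed only for necessity.
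\end{abstract}

\tableofcontents

\section{Introduction}
Aumann \cite{au66} showed that, with finitely many commodities, a nonatomic continuum of agents makes convex preferences unnecessary for the existence of a Walrasian equilibrium. Starr \cite{st69} derived a counterpart for finite economies from the Shapley--Folkman lemma. With infinitely many commodities Lyapunov's theorem is lost, and the response has been to ask more of the space of agents. Rustichini and Yannelis \cite{ry91} impose a cardinality condition, and Podczeck \cite{po97} requires many agents of every type. Lee \cite{le13}, Khan and Sagara \cite{ks16a,ks16b}, and Jang and Lee \cite{jl19} assume saturation. The guiding idea is that perfect competition needs ``many more agents than commodities''; see Tourky and Yannelis \cite{ty01}.

The converse results are of the same kind. Saturation is necessary if the integrals of \emph{all} multifunctions into an infinite-dimensional Banach space are to be convex \cite{po08,sy08}. Recently He, Sun, Wu, and Yannelis \cite{hswy26} characterized the agent and type structures on which all economies with social externalities and finitely many goods have equilibria. Such theorems let the data range freely and restrict the agents. They leave open the opposite question: \emph{for which classes of consumers is nonatomicity enough?} This is the question that matters whenever agents are indexed by the Lebesgue interval, which is not saturated.

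We answer it by following the program of Khan and Sagara \cite{ks16a}, who propose to find an equilibrium in lotteries first and to purify it afterwards. We work with a weakly compact convex consumption set in a separable Banach space whose positive cone has an interior point, and with weakly continuous preferences satisfying their survival and nonsatiation conditions. The argument has the following parts.
\begin{itemize}
\item A relaxed equilibrium, in which each agent randomizes over her demand set, exists on every measure space (Proposition \ref{relaxed}).
\item We characterize the families of demand sets for which purification is possible on every nonatomic space. The criterion concerns only finite groups of consumers and mentions no measure (Theorem \ref{SF}).
\item The criterion is therefore sufficient for existence. It is also necessary if the class of consumers is closed under trade, meaning that a convexified demand can serve as an endowment (Theorem \ref{main}). For these classes, Aumann's theorem is equivalent to a version of Starr's theorem with exact feasibility.
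\item A stronger criterion, stated in terms of linear dependence, characterizes for the same classes when every relaxed equilibrium is the mean of a lottery over Walrasian equilibria (Theorems \ref{LD} and \ref{lottery}).
\end{itemize}
What the agents must outnumber is thus the independent nonconvexities, however many commodities there are. For example, equilibria exist if at each price the jumps of demand span a space of countable dimension. For finite demand sets at a strictly positive price, and classes closed under trade, this condition cannot be weakened (Corollary \ref{dimension}).

The closest mathematical antecedents are the theorems of Kingman and Robertson \cite{kr68} and Knowles \cite{kn75}. They characterize the Lyapunov property of a given vector measure by the noninjectivity of integration on every nonnull set. Our criteria apply to multifunctions and reduce the question to finitely many agents. In economics the nearest analogue is the unimodularity theorem of Baldwin and Klemperer \cite{bk19}, which characterizes existence with indivisible goods by the directions in which demand jumps. We borrow the extreme point method from Lindenstrauss \cite{li66}, the construction of independent Cantor sets from Mycielski \cite{my64,my67}, the use of continuity points from the Baire category method for differential inclusions \cite{ki03}, and the enlarged demand set from \cite{po97}.

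\section{Preliminaries}
\subsection{The Consumption Set}
Throughout, $E$ is a separable Banach space ordered by a closed convex cone $E_+$ with $E_+\cap(-E_+)=\{0\}$. Until Section \ref{economies} we allow $E_+=\{0\}$, in which case $\le$ means equality. Summing a weak$^*$ dense sequence of positive functionals of norm at most one, with weights $2^{-k}$, gives $\varphi\in E^*$ that is strictly positive on $E_+\setminus\{0\}$.

Let $X\subset E$ be nonempty, weakly compact, and convex. Choose a sequence $x_k^*$ in the unit ball of $E^*$ that separates points, and put
$$
Jx=(2^{-k}\langle x_k^*,x\rangle)_{k\ge1}\in\ell^2,\qquad |x|=\|Jx\|_{\ell^2}.
$$
The norm $|\cdot|$ metrizes the weak topology on weakly compact sets. Topological notions on $X$ and $X-X$, the distance $d(y,D)$ to a set, and the diameter $R$ of $X$ all refer to $|\cdot|$. Measurable maps into $X$ are Bochner integrable, because $E$ is separable.

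The nonempty closed subsets of $X$ form a compact metric space under the Hausdorff distance, and the closed convex hull operator $\cco$ is nonexpansive on it. The points of $\cco D$ are the barycenters of probability measures on the closed set $D$ \cite[Proposition 1.2]{ph01}.

We use two facts from \cite[Theorems 28.8 and 13.11]{ke95}. A multifunction from a standard Borel space with nonempty compact values and Borel graph is a Borel map for the Hausdorff distance. A Borel map from a standard Borel space to a separable metric space is continuous for some Polish topology generating the given Borel sets.

\subsection{Measure Spaces and Selections}
Every measure space $(T,\Sigma,\mu)$ of agents is a complete probability space. It is \emph{saturated} if $L^1(\mu|_B)$ is nonseparable for each nonnull $B$. We do not assume this.

If $\mu$ is nonatomic, any measurable map into a standard Borel space is measurable for a countably generated sub-$\sigma$-algebra on which $\mu$ is still nonatomic. For that sub-$\sigma$-algebra, each nonnull set has a \emph{dyadic system}: a refining sequence of partitions into $2^k$ cells of equal measure which generates its measurable subsets up to null sets. We identify the Lebesgue interval with $\{0,1\}^\N$ under the fair coin-tossing measure $m$.

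Let $K$ be a measurable multifunction on $T$ with nonempty closed convex values in $X$. Through $J$, its measurable selections form a bounded closed convex subset $\mathrm{Sel}(K)$ of the Hilbert space $L^2(\mu,\ell^2)$. This set is weakly compact, and it is weakly metrizable in the countably generated case. The map $g\mapsto\int g\,d\mu\in X$ is weakly continuous on it.

\section{Purification without Saturation}
\subsection{The Shapley--Folkman Property}
Let $Z$ be a standard Borel space and let $z\mapsto D_z$ be a Borel map into the nonempty closed subsets of $X$. Think of $D_z$ as the demand set of consumer $z$ at a fixed price. A \emph{position} is a pair $\pi=(z,x)$ with $x\in\cco D_z$. Denote the set of positions by $P$. For positions $\pi_i=(z_i,x_i)$, define
\begin{equation}
\label{delta}
\Delta(\pi_1,\dots,\pi_n)=\min\left\{\frac1n\sum_{i=1}^n d(y_i,D_{z_i})\ \middle|\ y_i\in\cco D_{z_i},\ \sum_{i=1}^n y_i\le\sum_{i=1}^n x_i\right\}.
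\end{equation}
This measures how close the group can come to its true demands by trading within itself.

\begin{dfn}
The family $(D_z)$ has the \emph{Shapley--Folkman property} if, for every $\varepsilon>0$, every uncountable subset of $P$ contains finitely many distinct positions $\pi_1,\dots,\pi_n$ with $\Delta(\pi_1,\dots,\pi_n)\le\varepsilon$.
\end{dfn}

\begin{thm}[purification principle]
\label{SF}
The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $(D_z)$ has the Shapley--Folkman property.
\item If $\pi_1,\pi_2,\dots$ are drawn independently from any Borel probability measure on $P$, then $\Delta(\pi_1,\dots,\pi_n)\to0$ almost surely.
\item For every nonatomic $(T,\Sigma,\mu)$ and every measurable $(z,g):T\to P$, there is a measurable $f:T\to X$ with $f(t)\in D_{z(t)}$ a.e.\ and $\int f\,d\mu\le\int g\,d\mu$.
\item Statement {\rm(c)} holds for the Lebesgue interval.
\end{enumerate}
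\end{thm}

With $E_+=\{0\}$, statement (c) is the identity $\int D_{z(t)}\,d\mu=\int\cco D_{z(t)}\,d\mu$. In finite dimensions the Shapley--Folkman lemma gives $\Delta\le R\dim E/n$, so (a) is automatic.

It matters that feasibility in \eqref{delta} is exact. The other form of Starr's theorem, with exact optimization and approximate feasibility, holds for every family by the law of large numbers. It therefore cannot distinguish the families that can be purified.

\subsection{Linearly Dependent Gaps}
We next give a criterion that is easier to check and does not require closed demand sets. Let $z\mapsto K_z$ be a Borel map into the nonempty closed convex subsets of $X$. Let $z\mapsto D_z$ have a Borel graph and satisfy
$$
\mathrm{ext}\,K_z\subset D_z\subset K_z .
$$
When $D_z$ is closed, Milman's theorem allows us to take $K_z=\cco D_z$, and we always do so.

A \emph{gap} is a pair $\gamma=(z,x)$ with $x\in K_z\setminus D_z$. Its set of \emph{directions} is
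$$
M(\gamma)=\{h\in E\mid x+h\in K_z,\ x-h\in K_z\}.
$$
This set is compact, convex, symmetric, and different from $\{0\}$. Gaps $\gamma_1,\dots,\gamma_n$ are \emph{dependent} if $\sum_i h_i=0$ for some $h_i\in M(\gamma_i)$, not all zero. A set of gaps is \emph{independent} if no finite list of distinct members is dependent.

\begin{thm}
\label{LD}
The following are equivalent.
\begin{enumerate}[\rm(a)]
\item Every independent set of gaps is countable.
\item For every nonatomic $(T,\Sigma,\mu)$, measurable $z:T\to Z$, and measurable selection $g$ of $K_{z(\cdot)}$, there is a measurable $f:T\times[0,1]\to X$ with $f(t,r)\in D_{z(t)}$ a.e.\ such that
$$
\int_Tf(t,r)\,d\mu=\int_Tg\,d\mu\ \text{ for a.e. }r,\qquad \int_0^1f(t,r)\,dr=g(t)\ \text{ for a.e. }t.
$$
\item Statement {\rm(b)} holds for the Lebesgue interval.
\end{enumerate}
\end{thm}

Statement (b) is a Birkhoff--von Neumann theorem: individual mean bundles can be delivered by one lottery whose realizations all have the prescribed aggregate. For closed sets $D_z$ it implies Theorem \ref{SF}(c), and hence the Shapley--Folkman property.

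\begin{rem}
The converse implication fails. Let the family consist of the single set $D=\{s\mapsto e^{\tau s}\mid\tau\in[0,3]\}\subset C[0,1]$. Theorem \ref{SF}(c) holds, since every probability measure on $D$ is the law of a map on $T$. A probability measure on $D$ is determined by its barycenter. Hence the midpoints of $e^{\tau s}$ and $e^{(\tau+2)s}$, for $0<\tau<1$, are gaps whose only directions are multiples of $e^{(\tau+2)s}-e^{\tau s}$. These gaps are independent.
\end{rem}

For finite sets and exact feasibility, the two criteria coincide and reduce to a dimension count. Dimension is understood in the algebraic sense.

\begin{prop}
\label{finite}
Let the sets $D_z$ be closed, and put $L_z=\mathrm{span}(D_z-D_z)$.
\begin{enumerate}[\rm(i)]
\item If the spaces $L_z$ together span a space of countable dimension, then every independent set of gaps is countable.
\item If $E_+=\{0\}$ and the spaces $L_z$ with $D_z$ finite span a space of uncountable dimension, then the Shapley--Folkman property fails.
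\end{enumerate}
\end{prop}

Nonconvexities of uncountable dimension can nevertheless be harmless.

\begin{exmp}[a continuum of dates]
Let $(\Omega,\mathcal F,\nu)$ be a countably generated nonatomic probability space. Put $E=L^1(\nu,\R^\ell)$, and let $X$ consist of the functions with values in a fixed cube. Let $Y(z,s)$ be a jointly measurable multifunction with nonempty compact values in the cube. Fix $p\in L^1(\nu,\R^\ell)$ and a Borel function $w$ on $Z$, and set
$$
D_z=\left\{x\in X\ \middle|\ x(s)\in Y(z,s)\text{ a.e.},\ \int p\cdot x\,d\nu=w(z)\right\}.
$$
Define $K_z$ in the same way with $\mathrm{co}\,Y(z,s)$, and suppose it is nonempty. This is the form taken by demand for an additive, possibly nonconcave, utility when the budget has a positive multiplier \cite{ap65}. Goods may be indivisible.

If $x\in K_z\setminus D_z$, there are a nonnull set $S$ and a measurable, nowhere zero $b:S\to\R^\ell$ with $x(s)\pm b(s)\in\mathrm{co}\,Y(z,s)$ on $S$. Then $\eta b$ is a direction whenever $\eta$ is supported on $S$, $|\eta|\le1$, and $\int\eta\,p\cdot b\,d\nu=0$. Since $L^\infty(S)$ is infinite dimensional, $x$ is not extreme.

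Among uncountably many gaps, infinitely many have $\nu(S)$ above a common positive bound. Hence some $\ell+1$ of the sets $S$ have a nonnull intersection. On it, choose a measurable unit vector $c(s)\in\R^{\ell+1}$ with $\sum_i c_i(s)b_i(s)=0$. Then choose a nonzero $\eta$ supported there, with $|\eta|\le1$, satisfying the $\ell+1$ conditions $\int\eta c_i\,p\cdot b_i\,d\nu=0$. The directions $\eta c_ib_i$ sum to zero and are not all zero.

Thus Theorem \ref{LD}(b) holds: $\ell$ goods at a continuum of dates can be purified as well as $\ell$ goods at one date. This recovers a result in the line of Lorentz \cite{lo49} and Romanovskii and Sudakov \cite{rs65} on sets with prescribed sections.
\end{exmp}

\section{Large Economies}
\label{economies}
\subsection{Domains of Consumers}
From now on $E\ne\{0\}$ and $E_+$ has a norm interior point $v$. The price set $S^*=\{p\in E^*_+\mid\langle p,v\rangle=1\}$ is convex, weakly$^*$ compact, and metrizable. Let $C(X)$ be the space of weakly continuous real functions on $X$, with the supremum norm. A \emph{consumer} is a pair $\theta=(u,\omega)\in C(X)\times X$ that satisfies the following conditions.

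\begin{assmp}
\label{assmp}
\begin{enumerate}[(i)]
\item $\omega-\underline x\in\mathrm{int}\,E_+$ for some $\underline x\in X$.
\item Every maximizer $x$ of $u$ on $X$ satisfies $x\ge\omega$.
\item Every other point of $X$ is a limit of points of strictly higher utility.
\end{enumerate}
\end{assmp}

These are the conditions of \cite[Assumptions 3.1 and 3.2]{ks16a}. We have added convexity of $X$, but not of preferences. The demand set is
$$
D(\theta,p)=\arg\max\{u(x)\mid x\in X,\ \langle p,x\rangle\le\langle p,\omega\rangle\}.
$$
For fixed $p\in S^*$ it is upper semicontinuous in $\theta$ by Berge's theorem, and hence Borel.

\begin{dfn}
A \emph{domain} is a Borel set $\Theta\subset C(X)\times X$ of consumers. It is \emph{closed under trade} if $(u,x)\in\Theta$ whenever $\theta=(u,\omega)\in\Theta$, $p\in S^*$, and $x\in\cco D(\theta,p)$.
\end{dfn}

\begin{rem}
\label{closed}
Closure under trade follows from a familiar boundary condition when endowments may be arbitrary interior points. Suppose that $0\in X\subset E_+$ and that $X$ has a greatest element. Let $\mathcal U\subset C(X)$ be a Borel set of utilities satisfying (iii). Suppose that each has the greatest element as its only maximizer, and that $u(x)>u(0)$ only if $x\in\mathrm{int}\,E_+$. Then $\mathcal U\times(X\cap\mathrm{int}\,E_+)$ is a domain closed under trade. Indeed, (iii) at $0$ shows that demanded bundles are interior. Every $q\in S^*$ is then positive at their barycenters, so these are interior too.
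\end{rem}

An \emph{economy with consumers in $\Theta$} is a measurable map $t\mapsto\theta(t)=(u_t,\omega(t))$ from $(T,\Sigma,\mu)$ to $\Theta$. A \emph{Walrasian equilibrium} (with free disposal) is a pair $(p,f)$, with $p\in S^*$ and $f:T\to X$ measurable, such that
$$
f(t)\in D(\theta(t),p)\ \text{ a.e.},\qquad\int_Tf\,d\mu\le\int_T\omega\,d\mu .
$$
Demanded bundles exhaust the budget (Lemma \ref{walras}), so any excess supply has value zero.

\subsection{Relaxed Walrasian Equilibria}
A \emph{relaxed equilibrium} is defined in the same way, with $f$ replaced by a measurable selection $g$ of $\cco D(\theta(\cdot),p)$. Thus $g(t)$ is the mean of a lottery over the demand set of agent $t$.

\begin{rem}
Khan and Sagara impose the budget constraint only in expectation. Their Proposition 3.1 asserts that the optimal lotteries are then exactly those concentrated on the demand set. This is not so in general. Take $X=[0,2]$, $u(x)=x^2$, and $\omega=p=1$. Demand is $\{1\}$, but the fair lottery on $\{0,2\}$ is affordable in expectation and yields utility $2$. We therefore take concentration on the demand set as the definition, and we use none of their results.
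\end{rem}

\begin{prop}
\label{relaxed}
Every economy has a relaxed equilibrium.
\end{prop}

This is essentially known from \cite{po97,le13}. We include a short proof.

\subsection{Existence of Walrasian Equilibria}
We can now state the main result.

\begin{thm}
\label{main}
Let $\Theta$ be a domain, and consider the following statements.
\begin{enumerate}[\rm(a)]
\item For every $p\in S^*$, the family $(D(\theta,p))_{\theta\in\Theta}$ has the Shapley--Folkman property.
\item Every economy with consumers in $\Theta$, on every nonatomic space, has a Walrasian equilibrium.
\item Every economy with consumers in $\Theta$ on the Lebesgue interval has a Walrasian equilibrium.
\end{enumerate}
Then {\rm(a)} $\Rightarrow$ {\rm(b)} $\Rightarrow$ {\rm(c)}. If $\Theta$ is closed under trade, the three statements are equivalent.
\end{thm}

The counterexample constructed when (a) fails has no equilibrium at any price in $E^*$, positive or not.

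By Theorem \ref{SF}(b), condition (a) can be read as Starr's theorem for random samples. For a domain closed under trade, a sample of positions is a finite economy in which $(p,x_1,\dots,x_n)$ is a relaxed equilibrium without trade. The condition says that this equilibrium can be rounded, keeping feasibility exact, with an average error that tends to zero.

\begin{cor}
\label{dimension}
Let $\Theta$ be a domain.
\begin{enumerate}[\rm(i)]
\item Suppose that, for every $p\in S^*$, the sets $D(\theta,p)-D(\theta,p)$, $\theta\in\Theta$, span a space of countable dimension. Then statement {\rm(b)} of Theorem \ref{main} holds.
\item Suppose that $\Theta$ is closed under trade. If, at some $p\in S^*$ that is strictly positive on $E_+\setminus\{0\}$, the finite ones among these sets span a space of uncountable dimension, then statement {\rm(c)} of Theorem \ref{main} fails.
\end{enumerate}
\end{cor}

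We give one example on each side of the boundary.

\begin{exmp}[a nonconvexity at every date]
Let $E$ be the space of convergent sequences, with unit vectors $e_n$ and $v=\mathbf 1$. Let
$$
X=\{y+r\mathbf 1\mid 0\le y_n\le2^{-n}\ (n\ge1),\ 0\le r\le4\}.
$$
Consider utilities $r+\sum_n\phi_n(y_n)$, where the $\phi_n$ are continuous and strictly increasing, $\phi_n(0)=0$, and $\sum_n\phi_n(2^{-n})<\infty$. Let endowments have $1\le r\le3$. The bounds on $r$ never bind in the consumer's problem. Demand is therefore obtained by maximizing each $\phi_n(y_n)-\langle p,e_n\rangle y_n$ separately.

Every gap then has a nonzero direction proportional to some $e_n-\langle p,e_n\rangle\mathbf 1$, and any uncountable set of gaps contains a dependent pair. By Theorems \ref{LD} and \ref{main}, every domain of such consumers has equilibria on every nonatomic space. The demand sets themselves may span a space of uncountable dimension.
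\end{exmp}

\begin{exmp}[a choice between two plans]
Let $E=C[0,1]$ and $v=1$, and let $X$ consist of the $1$-Lipschitz functions with values in $[0,4]$. For $0<\tau<1$ put $b_\tau(s)=|s-\tau|-\int_0^1|r-\tau|\,dr$ and
$$
u_\tau(x)=\left(\int_0^1x(s)\,ds\right)\max_{\pm}\,\min_{s}\frac{x(s)}{2\pm b_\tau(s)} .
$$
Remark \ref{closed} applies to these utilities. When the price is Lebesgue measure and $\omega=2$, demand is $\{2+b_\tau,\,2-b_\tau\}$. The functions $b_\tau$ have kinks at different points, so they are linearly independent. By Corollary \ref{dimension}(ii), existence fails for this domain on the Lebesgue interval.
\end{exmp}

\subsection{Lotteries over Walrasian Equilibria}
Call a relaxed equilibrium $(p,g)$ \emph{implementable} if there is a measurable $f:T\times[0,1]\to X$ such that $(p,f(\cdot,r))$ is a Walrasian equilibrium for a.e.\ $r$, and $\int_0^1f(t,r)\,dr=g(t)$ for a.e.\ $t$. In this case randomization achieves no mean allocation beyond those of lotteries over ordinary equilibria.

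\begin{thm}
\label{lottery}
Let $\Theta$ be a domain. Suppose that, for every $p\in S^*$, every independent set of gaps of $(D(\theta,p))_{\theta\in\Theta}$ is countable. Then every relaxed equilibrium of every economy with consumers in $\Theta$ on a nonatomic space is implementable. If $\Theta$ is closed under trade, the condition is also necessary, even for economies on the Lebesgue interval.
\end{thm}

\section{Concluding Summary}
For domains closed under trade, we have characterized when nonatomicity alone gives Walrasian equilibria, and when it makes all relaxed equilibria implementable. Both answers depend only on what finite groups of consumers can do. Saturation is one way to dispense with these conditions, but when they hold it is not needed.

The characterizations concern classes of consumers. A particular economy drawn from a class that fails them may still have an equilibrium. Our existence theorem also retains the weakly compact consumption set and the interior point of \cite{ks16a}, and it does not cover the Gelfand integral model on $L^\infty$ considered there. Theorems \ref{SF} and \ref{LD} need no interior point.

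\appendix
\section{Appendix 1}
\subsection{Cantor Sets}
Call a nonempty subset of a metric space \emph{crowded} if it has no isolated points. Crowded sets will arise in two ways. Every uncountable subset of a Polish space contains one, namely its own condensation points. Also, an independent sequence drawn from a nonatomic law almost surely consists of distinct points and forms a crowded set.

For $a\in\{0,1\}^\N$, write $a|n$ for its first $n$ digits. The \emph{cell} of $\sigma\in\{0,1\}^n$ is $\{a\mid a|n=\sigma\}$.

\begin{lem}
\label{cantor}
Let $Q$ be a crowded subset of a complete metric space, and let $\delta(F)>0$ be given for each finite $F\subset Q$. There are sets $F_n=\{q_\sigma\mid\sigma\in\{0,1\}^n\}\subset Q$ of $2^n$ distinct points, and a continuous injection $\kappa$ of $\{0,1\}^\N$ into the space, such that $\kappa(a)$ is within $\delta(F_n)$ of $q_{a|n}$ for all $a$ and all $n\ge1$.
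\end{lem}

\begin{proof}
We construct closed balls $U_\sigma$ centered in $Q$, starting with any such ball. Given the balls of level $n-1$, choose two distinct points $q_{\sigma0},q_{\sigma1}\in Q$ in the interior of each $U_\sigma$. These points form $F_n$. Surround them by disjoint closed balls of radius at most $\min\{\delta(F_n),2^{-n}\}$, contained in their predecessors. Let $\kappa(a)$ be the unique point of $\bigcap_nU_{a|n}$.
\end{proof}

\subsection{Proof of Theorem \ref{SF}}
Formula \eqref{delta} makes sense for arbitrary pairs $(D_i,x_i)$ with $D_i\subset X$ closed and $x_i\in\cco D_i$. These pairs form a compact metric space, under the maximum of the two distances. Since $X$ is compact and $E_+$ is weakly closed, $\Delta$ is lower semicontinuous in the pairs. By the measurable maximum theorem, its minimizers can be chosen in a Borel way. Give $P$ a Polish topology, with a complete metric, for which $(z,x)\mapsto(D_z,x)$ is continuous.

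\begin{lem}
\label{obstruction}
Let $Q\subset P$ be crowded, and suppose that $\Delta>\varepsilon>0$ on every finite list of distinct members of $Q$. Then there is a continuous injection $\kappa=(z,g):\{0,1\}^\N\to P$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $\Delta>\varepsilon$ on every finite list of distinct members of the image of $\kappa$.
\item No measurable $f$ satisfies both $f(a)\in D_{z(a)}$ a.e.\ and $\int f\,dm\le\int g\,dm$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F\subset Q$ be finite. By lower semicontinuity there is $\eta(F)>0$ such that, for each nonempty subset of $F$, the inequality $\Delta>\varepsilon$ survives moving each of its pairs by at most $\eta(F)$. Choose $\delta(F)$ so that positions within $\delta(F)$ of a member of $F$ have pairs within $\eta(F)$ of that member's pair. Apply Lemma \ref{cantor}. Finitely many distinct sequences lie in distinct cells for large $n$, which proves (i).

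Suppose that $f$ violates (ii). For $\sigma\in\{0,1\}^n$, let $f^\sigma$ and $g^\sigma$ be the means of $f$ and $g$ over the cell of $\sigma$. Let $D^\sigma$ be the closure of the union of the sets $D_{z(a)}$ over that cell. Then $f^\sigma,g^\sigma\in\cco D^\sigma$, and $(D^\sigma,g^\sigma)$ is within $\eta(F_n)$ of the pair of $q_\sigma$. Moreover, $\sum_\sigma f^\sigma\le\sum_\sigma g^\sigma$. Consequently
$$
\varepsilon<2^{-n}\sum_\sigma d(f^\sigma,D^\sigma)\le\int|f^{a|n}-f(a)|\,dm(a).
$$
The right side tends to zero by martingale convergence in $\ell^2$, a contradiction.
\end{proof}

The next lemma turns trades among finitely many positions into trades among sets of positive measure.

\begin{lem}
\label{groups}
Assume {\rm(a)}. Let $\mu$ be nonatomic and countably generated up to null sets, let $\pi=(z,g):T\to P$ be measurable, and let $\varepsilon>0$. Up to a null set, every nonnull subset of $T$ is a countable disjoint union of \emph{groups}. A group is a union $B=B_1\cup\dots\cup B_N$ of disjoint sets of equal positive measure, with $N$ depending on the group, such that:
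\begin{enumerate}[\rm(i)]
\item the mean of $\Delta(\pi(t_1),\dots,\pi(t_N))$ over $B_1\times\dots\times B_N$ is at most $\varepsilon$;
\item some measurable selection $g'$ of $\cco D_{z(\cdot)}$ on $B$ satisfies
$$
\int_Bg'\,d\mu\le\int_Bg\,d\mu,\qquad\int_Bd(g'(t),D_{z(t)})\,d\mu\le\varepsilon\mu(B).
$$
\end{enumerate}
\end{lem}

\begin{proof}
By exhaustion, it suffices to find one group in each nonnull set $T'$. For $\mathbf t\in(T')^N$, write $\Delta(\mathbf t)=\Delta(\pi(t_1),\dots,\pi(t_N))$. We first show that $A_N=\{\mathbf t\mid\Delta(\mathbf t)\le\varepsilon/2\}$ is nonnull for some $N$. Let $\rho$ be the law of $\pi$ under the normalized restriction of $\mu$ to $T'$.

Suppose that $\rho$ has an atom $(z_0,x_0)$. Represent $x_0$ by a probability measure on $D_{z_0}$, and partition $D_{z_0}$ into finitely many Borel sets of diameter at most $\varepsilon/4$. This gives $x_0=\sum_{j=1}^k\alpha_jb_j$, a convex combination of points $b_j\in\cco D_{z_0}$ within $\varepsilon/4$ of $D_{z_0}$. Among $N$ copies of the position, give $b_j$ to $\lfloor N\alpha_j\rfloor$ of them. The others, at most $k$ in number, share the remainder equally. Their common bundle is a convex combination of the $b_j$. Thus $\Delta\le\varepsilon/4+Rk/N$, and $A_N$ is nonnull for large $N$.

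Suppose that $\rho$ is nonatomic and that every $A_N$ is null. An independent sequence drawn from $\rho$ is then almost surely a crowded set with $\Delta>\varepsilon/2$ on all finite lists of distinct members. Lemma \ref{obstruction}(i) yields an uncountable set with the same property, contrary to (a).

Fix $N$ with $A_N$ nonnull, and choose measurable minimizers $y_i(\mathbf t)$ in \eqref{delta} for all $\mathbf t\in(T')^N$. Take a dyadic system on $T'$. For almost every $\mathbf t^0\in A_N$, the cells $B_i\ni t_i^0$ of level $k$ are distinct for large $k$. By martingale convergence, applied to $\Delta$ and to $|y_i-c|$ for $c$ in a countable dense subset of $X$, the means over $\prod_iB_i$ of
$$
|\Delta(\mathbf t)-\Delta(\mathbf t^0)|\quad\text{and}\quad|y_i(\mathbf t)-y_i(\mathbf t^0)|
$$
tend to zero for almost every $\mathbf t^0$. Choose $\mathbf t^0\in A_N$ and $k$ so that the cells are distinct and all these means are at most $\varepsilon/6$. The mean of $\Delta$ is then at most $2\varepsilon/3$, which gives (i).

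For $t\in B_i$, let $g'(t)$ be the mean of $y_i(\mathbf t)$ over the other coordinates in $\prod_jB_j$, with $t_i=t$. Then $g'(t)\in\cco D_{z(t)}$. Average the inequality $\sum_iy_i(\mathbf t)\le\sum_ig(t_i)$ over the product. Since the $B_i$ have equal measure, this gives $\int_Bg'\,d\mu\le\int_Bg\,d\mu$.

By Jensen's inequality, the mean of $|g'(t_i)-y_i(\mathbf t^0)|$ is at most $\varepsilon/6$. Hence the mean of $|g'(t_i)-y_i(\mathbf t)|$ is at most $\varepsilon/3$. Finally, average
$$
\frac1N\sum_id(g'(t_i),D_{z(t_i)})\le\Delta(\mathbf t)+\frac1N\sum_i|g'(t_i)-y_i(\mathbf t)|
$$
over the product to complete (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{SF}]
(a) $\Rightarrow$ (c). Pass to a countably generated nonatomic sub-$\sigma$-algebra for which $(z,g)$ is measurable, and fix a dyadic system on $T$. Put
$$
\G=\left\{h\in\mathrm{Sel}(\cco D_{z(\cdot)})\ \middle|\ \int h\,d\mu\le\int g\,d\mu\right\}.
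$$
Let $\G_0$ be the set of minimizers of $\langle\varphi,\int h\,d\mu\rangle$ on $\G$. It is nonempty, weakly compact, and metrizable. The Hilbert norm is weakly lower semicontinuous, so by Baire's theorem its restriction to $\G_0$ has a point of continuity $f$. Any sequence in $\G_0$ that converges weakly to $f$ therefore converges in norm.

Apply Lemma \ref{groups} to $(z,f)$ on each cell $C$ of level $k$, with $\varepsilon=1/k$. We obtain a selection $f_k$ of $\cco D_{z(\cdot)}$ with
$$
\int_Cf_k\,d\mu\le\int_Cf\,d\mu\ \text{ for each such }C,\qquad\int_Td(f_k(t),D_{z(t)})\,d\mu\le\frac1k .
$$
Thus $f_k\in\G$. Since $f\in\G_0$ and $\varphi$ is strictly positive, all the inequalities over cells are equalities. It follows that $f_k\in\G_0$ and that $f_k\to f$ weakly, hence in norm. Therefore $\int d(f(t),D_{z(t)})\,d\mu=0$. The sets $D_z$ are closed, so $f(t)\in D_{z(t)}$ a.e.

(c) $\Rightarrow$ (d) is immediate.

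(d) $\Rightarrow$ (a) and (b) $\Rightarrow$ (a). If (a) fails, Lemma \ref{obstruction} applies to a crowded subset of an uncountable set witnessing the failure. Its part (ii) contradicts (d). Its part (i) contradicts (b) for the nonatomic law $m\circ\kappa^{-1}$.

(a) $\Rightarrow$ (b). Write the draws as $\pi(t_1),\pi(t_2),\dots$, with $\pi:[0,1]\to P$ measurable and the $t_j$ independent and uniform. Apply Lemma \ref{groups}, and retain finitely many groups of total measure at least $1-\varepsilon$. In each retained group, form a tuple from the $j$th draws that fall in $B_1,\dots,B_N$, for $j=1,2,\dots$. These tuples are independent and uniform on $\prod_iB_i$.

Among the first $n$ draws, let the completed tuples trade optimally within themselves, and let all other draws keep their bundles. By the strong law of large numbers, the limiting proportion of other draws is at most $\varepsilon$. By (i), the limiting mean of $\Delta$ over the tuples of each group is at most $\varepsilon$. Hence $\limsup_n\Delta(\pi_1,\dots,\pi_n)\le(1+R)\varepsilon$ almost surely, and $\varepsilon$ is arbitrary.
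\end{proof}

\subsection{Proof of Theorem \ref{LD}}
The gaps form a Borel subset of $Z\times X$, and $M$ has a Borel graph with compact values. Give the gaps a Polish topology, with a complete metric, for which $M$ is continuous.

\begin{lem}
\label{rigid}
Suppose that there is a crowded independent set $Q$ of gaps. Then there is a continuous injection $\kappa$ of $\{0,1\}^\N$ into the gaps whose image is independent, and such that every measurable selection $h$ of $M\circ\kappa$ with $\int h\,dm=0$ vanishes a.e.
\end{lem}

\begin{proof}
Let $F\subset Q$ have $N$ elements. Independence and compactness give $\eta(F)>0$ such that
$$
h_q\in X-X,\quad d(h_q,M(q))\le\eta(F)\ \ (q\in F),\quad\sum_{q\in F}h_q=0
$$
imply $|h_q|\le1/N$ for every $q\in F$. Choose $\delta(F)$ so that $M(\gamma)$ is within $\eta(F)$ of $M(q)$ whenever $\gamma$ is within $\delta(F)$ of $q\in F$. Apply Lemma \ref{cantor}.

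Suppose that directions at finitely many distinct points $\kappa(a_i)$ sum to zero. For large $n$ the $a_i$ lie in distinct cells. Assigning the zero vector to the other cells shows that each direction has norm at most $2^{-n}$. So all of them vanish.

If $h$ is as in the statement, its means over the cells of level $n$ sum to zero. By convexity they lie within $\eta(F_n)$ of the respective sets $M(q_\sigma)$. Each therefore has norm at most $2^{-n}$, and martingale convergence gives $h=0$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LD}]
(a) $\Rightarrow$ (b). Pass to a countably generated nonatomic sub-$\sigma$-algebra as before, and put
$$
\G=\left\{g'\in\mathrm{Sel}(K_{z(\cdot)})\ \middle|\ \int g'\,d\mu=\int g\,d\mu\right\}.
$$
We claim that every extreme point $g_0$ of $\G$ is a selection of $D_{z(\cdot)}$. Suppose instead that $\gamma(t)=(z(t),g_0(t))$ is a gap on a nonnull set $B$.

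For some $N$, the set $A$ of $\mathbf t\in B^N$ for which $\gamma(t_1),\dots,\gamma(t_N)$ are dependent is nonnull. If the law of $\gamma$ on $B$ has an atom, take $N=2$. If the law is nonatomic and all these sets were null, an independent sequence drawn from it would almost surely be a crowded independent set of gaps. Lemma \ref{rigid} would then contradict (a).

Choose measurable $h_i(\mathbf t)\in M(\gamma(t_i))$ on $A$, not all zero, with sum zero. Shrink $A$ to a nonnull set on which $\langle x^*,h_j(\mathbf t)\rangle>0$ for one fixed index $j$ and one fixed $x^*\in\{\pm x_k^*\}$. Using a dyadic system on $B$, shrink it again to a nonnull subset of a product $B_1\times\dots\times B_N$ of disjoint cells. Set $h_i=0$ off $A$. Define $h=0$ off $\bigcup_iB_i$, and
$$
h(t)=\int_{T^{N-1}}h_i(t_1,\dots,t_{i-1},t,t_{i+1},\dots,t_N)\,d\mu^{N-1}\qquad(t\in B_i).
$$
The set $M(\gamma(t))$ is closed and convex and contains $0$, so it contains $h(t)$ for a.e.\ $t\in B$. By Fubini's theorem,
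$$
\int_Th\,d\mu=\int_A\sum_ih_i\,d\mu^N=0,\qquad\int_{B_j}\langle x^*,h\rangle\,d\mu>0 .
$$
Hence $g_0\pm h\in\G$ with $h\ne0$. This contradiction proves the claim.

The set $\G$ is convex, compact, and metrizable. By Choquet's theorem \cite[Section 3]{ph01}, $g$ is the barycenter of a probability measure on its extreme points. Write this measure as the law of a Borel map $r\mapsto f(\cdot,r)$ on $[0,1]$. As a measurable map into a separable $L^2$ space, it has a jointly measurable version, which is the required $f$.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). If (a) fails, apply Lemma \ref{rigid} to a crowded subset of an uncountable independent set, and write $\kappa=(z,g)$. If $g\pm h\in\G$, then $h$ is a selection of $M\circ\kappa$ with integral zero, so $h=0$. Thus $g$ is an extreme point of $\G$, and its only representing measure is the point mass at $g$ \cite[Proposition 1.4]{ph01}. Any $f$ as in (b) would therefore satisfy $f(\cdot,r)=g$ for a.e.\ $r$. This is impossible, because $g(a)\notin D_{z(a)}$ for every $a$.
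\end{proof}

\subsection{Proof of Proposition \ref{finite}}
(i) Write the span as an increasing union of finite-dimensional spaces $H_k$. Let $(z,x)$ be a gap, represent $x$ by a probability measure $\lambda$ on $D_z$, and fix $a\in D_z$. The measure $\lambda$ is not a point mass, and the sets $D_z\cap(a+H_k)$ increase to $D_z$. For large $k$ the restriction of $\lambda$ to this set is therefore nonzero and not concentrated at one point.

Hence there is a measurable $\eta$ supported on $D_z\cap(a+H_k)$ with $|\eta|\le1$, $\int\eta\,d\lambda=0$, and $h=\int\eta(y)y\,d\lambda\ne0$. The measures $(1\pm\eta)\lambda$ show that $h\in M(z,x)$, and $h=\int\eta(y)(y-a)\,d\lambda\in H_k$. Among uncountably many gaps, infinitely many have a nonzero direction in the same $H_k$. Any $\dim H_k+1$ of these are dependent.

(ii) By transfinite induction, choose an uncountable set $Z_1$ of indices with $D_z$ finite, together with linearly independent vectors $b_z\in L_z$. For a finite-dimensional subspace $H\subset E$, put $r_H(z)=\dim((L_z+H)/H)$. Let $r$ be the least integer such that, for some $H$, uncountably many $z\in Z_1$ satisfy $r_H(z)=r$. Fix such an $H$, and let $Z_2$ be the set of these indices. Since $H$ contains only finitely many $b_z$, we have $r\ge1$.

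Let $H'\supset H$ be finite dimensional. By minimality, all but countably many $z\in Z_2$ satisfy $r_{H'}(z)=r$, that is, $(L_z+H)\cap H'=H$. A countable set has only countably many finite subsets. A second transfinite induction therefore gives an uncountable $Z_3\subset Z_2$ for which the spaces $(L_z+H)/H$ are linearly independent.

For $z\in Z_3$, the image of $\mathrm{co}\,D_z$ in $E/H$ is infinite, while that of $D_z$ is finite. Choose $x_z\in\mathrm{co}\,D_z$ outside $D_z+H$, a set that is closed for $|\cdot|$. For some $\varepsilon>0$, uncountably many of these points satisfy $d(x_z,D_z+H)>\varepsilon$. Consider any trade among finitely many of the corresponding positions. We have $y_z-x_z\in L_z$ and $\sum(y_z-x_z)=0$, so independence forces $y_z-x_z\in H$. Thus $d(y_z,D_z)>\varepsilon$ for every participant, and $\Delta>\varepsilon$. \qed

\section{Appendix 2}
\subsection{Proof of Proposition \ref{relaxed}}
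For a consumer $\theta=(u,\omega)$ and $p\in S^*$, let $V(\theta,p)$ be the maximal utility on the budget set. Put $\Gamma(\theta,p)=\{x\in X\mid u(x)\ge V(\theta,p)\}$.

\begin{lem}
\label{walras}
Every $x\in\Gamma(\theta,p)$ satisfies $\langle p,x\rangle\ge\langle p,\omega\rangle$, with equality if and only if $x\in D(\theta,p)$. Moreover, $\Gamma(\theta,\cdot)$ has a closed graph in $S^*\times X$.
\end{lem}

\begin{proof}
If $x$ maximizes $u$ on $X$, the inequality follows from Assumption \ref{assmp}(ii). Otherwise, if $\langle p,x\rangle<\langle p,\omega\rangle$, condition (iii) gives an affordable point with utility above $V(\theta,p)$, which is impossible. The statement about equality follows.

Let $x\in D(\theta,p)$ and $0<\eta<1$. By condition (i), the point $(1-\eta)x+\eta\underline x\in X$ costs strictly less than $\omega$ at $p$. It remains affordable in a weak$^*$ neighborhood of $p$. Letting $\eta\to0$ shows that $V(\theta,\cdot)$ is lower semicontinuous, which gives the closed graph.
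\end{proof}

For $p,q\in S^*$, define
$$
\Phi(q,p)=\int_T\min_{x\in\Gamma(\theta(t),p)}\langle q,x-\omega(t)\rangle\,d\mu .
$$
This function is concave in $q$, and $\Phi(p,p)=0$. It is lower semicontinuous in $p$ by Lemma \ref{walras} and Fatou's lemma. Ky Fan's minimax inequality \cite{fa72} states that a function with these three properties on a compact convex set has a point $p$ with $\Phi(q,p)\le0$ for every $q$. Fix such a $p$.

The set $\xi=\{\int(g-\omega)\,d\mu\mid g\in\mathrm{Sel}(\cco\Gamma(\theta(\cdot),p))\}$ is convex and weakly compact. By measurable selection, the minimum of $\langle q,\cdot\rangle$ on $\xi$ is $\Phi(q,p)$. If $\xi$ missed $-E_+$, strict separation would give $q\in S^*$ with $\Phi(q,p)>0$. So some selection $g$ satisfies $\int g\,d\mu\le\int\omega\,d\mu$.

By Lemma \ref{walras}, $\langle p,g(t)\rangle\ge\langle p,\omega(t)\rangle$ a.e., and feasibility forces equality a.e. Any probability measure on $\Gamma(\theta(t),p)$ with barycenter $g(t)$ is then concentrated on $D(\theta(t),p)$. Hence $(p,g)$ is a relaxed equilibrium. \qed

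\subsection{Proof of Theorem \ref{main}}
(a) $\Rightarrow$ (b). Take a relaxed equilibrium $(p,g)$. Theorem \ref{SF}(c), with $Z=\Theta$ and $D_\theta=D(\theta,p)$, gives a selection $f$ of demand with $\int f\,d\mu\le\int g\,d\mu\le\int\omega\,d\mu$.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). Suppose that $\Theta$ is closed under trade and that (a) fails at $p$. Theorem \ref{SF} gives measurable maps $\theta(t)=(u_t,\omega(t))\in\Theta$ and $g(t)\in\cco D_t$ on the Lebesgue interval, where $D_t=D(\theta(t),p)$, such that no measurable selection $f$ of $D_t$ satisfies $\int f\,dt\le\int g\,dt$. By Lemma \ref{walras}, $\langle p,g(t)\rangle=\langle p,\omega(t)\rangle$.

Consider the economy $t\mapsto(u_t,g(t))$, whose consumers belong to $\Theta$. Suppose that $f$ is an equilibrium allocation at some price $q\in E^*$. Since $g(t)\in\cco D_t$, some point of $D_t$ costs no more than $g(t)$ at $q$. Hence $u_t(f(t))\ge V(\theta(t),p)$ a.e. Lemma \ref{walras} gives $\langle p,f(t)\rangle\ge\langle p,g(t)\rangle$ a.e.

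Since $p$ is positive and $\int f\,dt\le\int g\,dt$, equality holds a.e. By the same lemma, $f(t)\in D_t$ a.e. This contradicts the choice of $g$. \qed

\subsection{Proof of Corollary \ref{dimension}}
(i) Proposition \ref{finite}(i) and Theorem \ref{LD} give statement (c) of Theorem \ref{SF} at every price. So the Shapley--Folkman property holds, and Theorem \ref{main} applies.

(ii) All points of $\cco D(\theta,p)$ have the same value at $p$. Since $p$ is strictly positive, the inequality in \eqref{delta} can hold only as an equality. Thus $\Delta$ is the same as for the cone $\{0\}$. Apply Proposition \ref{finite}(ii) and Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{lottery}}
Sufficiency is Theorem \ref{LD}(b), applied at the equilibrium price.

For necessity, suppose that the condition fails at $p$. Theorem \ref{LD} gives $\theta(t)=(u_t,\omega(t))$ and $g(t)\in\cco D(\theta(t),p)$ on the Lebesgue interval for which no $f$ as in its statement (b) exists. The economy $t\mapsto(u_t,g(t))$ has consumers in $\Theta$ and has the same demand sets at $p$. So $(p,g)$ is a relaxed equilibrium of it.

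Suppose that $f$ implements this equilibrium. Then $\int g\,dt-\int f(t,r)\,dt$ belongs to $E_+$ for a.e.\ $r$, and its mean over $r$ is zero. Applying $\varphi$ shows that it vanishes for a.e.\ $r$. Thus $f$ has all the properties in Theorem \ref{LD}(b), a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{au66} R.\,J. Aumann, Existence of competitive equilibria in markets with a continuum of traders, \emph{Econometrica} 34 (1966).
\bibitem{ap65} R.\,J. Aumann and M. Perles, A variational problem arising in economics, \emph{J. Math. Anal. Appl.} 11 (1965).
\bibitem{bk19} E. Baldwin and P. Klemperer, Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities, \emph{Econometrica} 87 (2019).
\bibitem{fa72} K. Fan, A minimax inequality and applications, in \emph{Inequalities III}, Academic Press, 1972.
\bibitem{hswy26} W. He, Y. Sun, B. Wu, and N.\,C. Yannelis, Large economies with social types, arXiv:2611.30620.
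\bibitem{jl19} H.\,S. Jang and S. Lee, Equilibria in a large production economy with an infinite dimensional commodity space and price dependent preferences, arXiv:1904.07444.
\bibitem{ke95} A.\,S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{ks16a} M.\,A. Khan and N. Sagara, Relaxed large economies with infinite-dimensional commodity spaces: the existence of Walrasian equilibria, arXiv:1606.01648.
\bibitem{ks16b} M.\,A. Khan and N. Sagara, Fatou's lemma, Galerkin approximations and the existence of Walrasian equilibria in infinite dimensions, arXiv:1610.04776.
\bibitem{kr68} J.\,F.\,C. Kingman and A.\,P. Robertson, On a theorem of Lyapunov, \emph{J. London Math. Soc.} 43 (1968).
\bibitem{ki03} B. Kirchheim, \emph{Rigidity and Geometry of Microstructures}, lecture notes, Max Planck Institute, Leipzig, 2003.
\bibitem{kn75} G. Knowles, Lyapunov vector measures, \emph{SIAM J. Control} 13 (1975).
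\bibitem{le13} S. Lee, Competitive equilibrium with an atomless measure space of agents and infinite dimensional commodity spaces without convex and complete preferences, \emph{Hitotsubashi J. Econ.} 54 (2013).
\bibitem{li66} J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J. Math. Mech.} 15 (1966).
\bibitem{lo49} G.\,G. Lorentz, A problem of plane measure, \emph{Amer. J. Math.} 71 (1949).
\bibitem{my64} J. Mycielski, Independent sets in topological algebras, \emph{Fund. Math.} 55 (1964).
\bibitem{my67} J. Mycielski, Algebraic independence and measure, \emph{Fund. Math.} 61 (1967).
\bibitem{ph01} R.\,R. Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed., Springer, 2001.
\bibitem{po97} K. Podczeck, Markets with infinitely many commodities and a continuum of agents with non-convex preferences, \emph{Econ. Theory} 9 (1997).
\bibitem{po08} K. Podczeck, On the convexity and compactness of the integral of a Banach space valued correspondence, \emph{J. Math. Econ.} 44 (2008).
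\bibitem{rs65} I.\,V. Romanovskii and V.\,N. Sudakov, On the existence of independent partitions, \emph{Trudy Mat. Inst. Steklov} 79 (1965).
\bibitem{ry91} A. Rustichini and N.\,C. Yannelis, What is perfect competition?, in \emph{Equilibrium Theory in Infinite Dimensional Spaces}, Springer, 1991.
\bibitem{st69} R.\,M. Starr, Quasi-equilibria in markets with non-convex preferences, \emph{Econometrica} 37 (1969).
\bibitem{sy08} Y. Sun and N.\,C. Yannelis, Saturation and the integration of Banach valued correspondences, \emph{J. Math. Econ.} 44 (2008).
\bibitem{ty01} R. Tourky and N.\,C. Yannelis, Markets with many more agents than commodities: Aumann's ``hidden'' assumption, \emph{J. Econ. Theory} 101 (2001).
\end{thebibliography}
\end{document}
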